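# Counting Manifolds of Bounded Reach by Their First Homology

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of Weinberger's theorem on the number of topological types of closed $d$-dimensional submanifolds of $\mathbb R^k$ with reach at least 1 and diameter at most $D$. For fixed $k>d\ge3$ and large $D$ this number is $\exp(\Theta(D^k))$. We show that the first homology groups of connected examples already take that many values, so no 3-manifold theory is needed. The counts for $d\le 2$ are proved as well.

**Keywords** Reach · Topological inference · Description complexity · Torsion · Cubical complex

**Mathematics Subject Classification** Primary 57R40 · Secondary 53C23 · 55N10

A procedure that infers the shape of a manifold from data must be able to write down its answer. The number of possible answers therefore limits every such procedure. This number is finite once one bounds the diameter from above and the reach from below, the latter being a usual hypothesis in topological inference (see, e.g., [10]).

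Weinberger [11, Propositions 1.2 and 1.3] determined its order of growth. His lower bound for $d\ge3$ places hyperbolic link complements at the vertices of a grid and glues them along tori. Distinguishing the resulting manifolds uses Thurston's hyperbolization, the Gordon–Luecke theorem, the rigidity of Haken manifolds and the torus decomposition. His upper bound is drawn from algorithms for manifold reconstruction.

Our approach rests on the fact that there are about $2^r$ integers with $r$ binary digits. We write the digits of $m$ along a tube of length $O(r)$ and bounded width, obtaining a hypersurface whose first homology determines $m$. We then coil the tube into a ball of radius $O(r^{1/k})$. The examples are distinguished by the order of a finite abelian group. The construction works in every positive codimension, a matter not discussed in [11]. We also prove the upper bounds directly.

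Several ingredients have precedents. Producing torsion by repeated doubling is due to Speyer and was developed by Newman [8], who also used torsion to count homotopy types of simplicial complexes [9]. The presentation of $\mathbb Z/m$ that we use is that of Jin, Xiao, Li and Lei [6, Sect. 4]. That 2-complexes embed in $\mathbb R^4$ up to homotopy goes back to Stallings (see [1]), and the homology calculation for hypersurfaces goes back to Hantzsche [4]. Bounding the number of types by recording which small cells a manifold meets is the method of [2, 7]. What we add is a realization of the presentation in a lattice tube of bounded width, and its use, after smoothing and coiling, to prove the theorem.

Section 1 contains the statements, Sect. 2 the proofs, and Sect. 3 some comments.

## 1 Statement of Results

Fix integers $k>d\ge0$. Manifolds are smooth, nonempty, compact and without boundary, and homology is integral. A submanifold has *reach at least* $\tau$ if its normal exponential map is a diffeomorphism from the vectors of length less than $\tau$ onto the open $\tau$-neighborhood.

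Let $\mathcal M(D)$ be the set of $d$-dimensional submanifolds of $\mathbb R^k$ with reach at least 1 and Euclidean diameter at most $D$. Positive constants $c,C$, and those implied by $\Theta$, depend only on $d$ and $k$ unless we say otherwise. In Propositions 1.2, 1.3 and 1.5, $D$ is sufficiently large.

### 1.1 Problem 1: Homology

**Proposition 1.1** *Let $k>d\ge3$. For every integer $m\ge2$ there is a connected $M\in\mathcal M\big(C(\log m)^{1/k}\big)$ with*

$$H_1(M)\cong\begin{cases}\mathbb Z/m\oplus\mathbb Z/m,& d=3,\\ \mathbb Z/m,& d\ge4.\end{cases}$$

### 1.2 Problem 2: Topological Types

The next two propositions make up Weinberger's theorem.

**Proposition 1.2** *The number of topological types of connected members of $\mathcal M(D)$ is $1$ for $d\le1$, $\Theta(D^k)$ for $d=2$, and $\exp(\Theta(D^k))$ for $d\ge3$.*

**Proposition 1.3** *The number of topological types of all members of $\mathcal M(D)$ is $\Theta(D^k)$ for $d\le1$, $\exp(\Theta(D^{k/2}))$ for $d=2$, and $\exp(\Theta(D^k))$ for $d\ge3$.*

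*Remark 1.4* We prove the lower bounds for homotopy types and the upper bounds for diffeomorphism types. Both propositions therefore hold for these two notions and for homeomorphism.

### 1.3 Problem 3: Samples

The same arguments give a precise form of the sample complexity statement [11, Proposition 1.5], for noiseless samples in the worst case.

**Proposition 1.5**

(a) *Every $M\in\mathcal M(D)$ has a $0.01$-dense subset of at most $CD^k$ points. Two members with a common subset that is $0.01$-dense in each are diffeomorphic.*

(b) *There is an $M\in\mathcal M(D)$ such that every set of at most $cD^k$ points of $M$ also lies on a member of another homotopy type. For $d\ge2$ both manifolds can be taken connected.*

## 2 Proofs

Beyond textbook topology and differential geometry, we use only Federer's criterion [3, Theorem 4.18]: $M$ has reach at least $\tau$ if and only if

$$\operatorname{dist}(y-x,\,T_xM)\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in M.\tag{1}$$

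The inequality is automatic when $|y-x|\ge2\tau$, and it is unaffected by enlarging the ambient Euclidean space. By the tubular neighborhood theorem, every compact submanifold has positive reach.

### 2.1 Homology

A *lattice cube* is a product $\sigma=\prod\sigma_i$ in which each factor is an integer point or an interval $[j,j+1]$ with $j\in\mathbb Z$. A *cubical set* is a nonempty finite union of lattice cubes. We build a cubical set, smooth it, and coil it.

**Lemma 2.1** *There is an absolute constant $w$ such that, for every $m\ge2$ with $r$ binary digits, some cubical set $K_m\subset[0,2r]\times[0,w]^3$ is homotopy equivalent to a connected 2-complex with $H_1=\mathbb Z/m$ and $H_2=0$.*

*Proof* Let $1,\epsilon_1,\dots,\epsilon_{r-1}$ be the digits of $m$, from left to right. Let $P$ be the ladder formed by the lattice edges in $[0,2r]\times[0,1]$. Its squares, oriented counterclockwise and read from left to right, give a basis $a_1,b_1,\dots,a_r,b_r$ of $H_1(P)$. Consider the $2r$ classes

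$$R_1=b_1-a_1,\quad R_{2i}=a_{i+1}-a_i,\quad R_{2i+1}=b_{i+1}-2b_i-\epsilon_ia_i\quad(1\le i<r),\quad R_{2r}=b_r.$$

Setting all but the last to zero makes $a_i=a_1$ for every $i$, and $b_r=ma_1$. So the quotient of $H_1(P)$ by all of them is $\mathbb Z/m$.

The squares occurring in $R_j$ lie over $[j-3,j+1]$, and the rightmost has coefficient 1. Represent $R_j$ by a closed edge walk $v_0,v_1,\dots,v_e=v_0$ over this interval, as follows. Start at the lower right corner of the rightmost square and go once around that square. On passing its lower left corner, insert the required loops around the squares to its left. The walk visits $v_0$ only at its two ends. Up to translation there are only five different classes $R_j$, so we may take $e\le\ell$ for an absolute constant $\ell$.

Lift the walk to $P\times\mathbb R$ as a staircase. Starting at height $h_j=\ell\cdot(j\bmod5)$, traverse the edge $v_iv_{i+1}$ at height $h_j+i$, and climb one unit between consecutive edges. At the end, descend vertically over $v_0$ to the starting point. This gives a simple closed lattice curve $\gamma_j\subset P\times[0,5\ell]$ representing $R_j$.

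Let $Q_j\subset\mathbb R^3$ be the smallest coordinate box containing $\gamma_j$. These boxes are pairwise disjoint. Indeed, indices that differ modulo 5 have disjoint ranges of heights, and distinct indices that agree modulo 5 have disjoint intervals $[j-3,j+1]$. Now use the fourth coordinate to cap off the curves:

$$K_m=\big(P\times[0,5\ell]\times\{0\}\big)\ \cup\ \bigcup_{j=1}^{2r}\Big(\big(\gamma_j\times[0,1]\big)\cup\big(Q_j\times\{1\}\big)\Big).$$

Collapsing each contractible subcomplex $Q_j\times\{1\}$ to a point preserves the homotopy type, and turns $\gamma_j\times[0,1]$ into a disk. Hence $K_m$ is homotopy equivalent to $P$ with $2r$ disks attached along the walks. The boundary map $\mathbb Z^{2r}\to H_1(P)=\mathbb Z^{2r}$ has cokernel $\mathbb Z/m$, and is therefore injective. Take $w=5\ell$. ∎

**Lemma 2.2** *There is a $\tau>0$, depending only on $d$, such that every cubical set $K\subset\mathbb R^{d+1}$ lies in a compact smooth domain $W(K)\subset K+[-\frac13,\frac13]^{d+1}$ for which $K\hookrightarrow W(K)$ is a homotopy equivalence and $\partial W(K)$ has reach at least $\tau$.*

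*Proof* Fix a smooth nonincreasing function $\beta$, equal to 1 on $(-\infty,\frac14]$ and to 0 on $[\frac13,\infty)$. Define a smooth function by summing over the lattice cubes in $K$:

$$f_K(x)=\sum_{\sigma\subset K}\ \prod_{i=1}^{d+1}\beta\big(\operatorname{dist}(x_i,\sigma_i)\big).$$

There are countably many $K$, so by Sard's theorem one number $t\in(0,1)$ is a regular value of all the $f_K$. Put $W(K)=\{f_K\ge t\}$. The two inclusions are immediate.

Let $\rho:\mathbb R\to\mathbb R$ be the continuous map that sends $[j-\frac13,j+\frac13]$ to $j$ for each integer $j$ and is affine on the remaining intervals. Move every coordinate $x_i$ linearly to $\rho(x_i)$. A coordinate in $\sigma_i$ stays there. A coordinate outside $\sigma_i$ but within $\frac13$ of it moves monotonically into it. For any other coordinate, the factor $\beta(\operatorname{dist}(x_i,\sigma_i))$ starts at zero. Thus $f_K$ never falls below its initial value. The homotopy therefore preserves both $K$ and $W(K)$, and its final map sends $W(K)$ into $K$. So the inclusion is a homotopy equivalence.

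For $z\in\mathbb Z^{d+1}$, the function $f_K$ agrees on $z+[-2,2]^{d+1}$ with $f_{K'}$, where $K'=K\cap(z+[-3,3]^{d+1})$. Up to integer translation there are finitely many nonempty $K'$. Choose $\tau\le\frac12$ below the reaches of the corresponding hypersurfaces $\partial W(K')$. Two points of $\partial W(K)$ at distance at most 1 lie in the interior of some $z+[-2,2]^{d+1}$, and so satisfy (1). For more distant points (1) is automatic. ∎

If $W\subset\mathbb R^{d+1}\subset S^{d+1}$ is any nonempty compact smooth domain, the Mayer–Vietoris sequence and Alexander duality [5, Theorem 3.44] give

$$\tilde H_j(\partial W)\cong\tilde H_j(W)\oplus\tilde H_j(S^{d+1}\setminus W)\cong\tilde H_j(W)\oplus H^{d-j}(W)\qquad(0\le j<d).\tag{2}$$

The coiling map in the next lemma uses the skewed identifications familiar in lattice models as helical boundary conditions.

**Lemma 2.3** *Let $k\ge2$, $w\ge1$ and $\tau>0$. For every $L\ge1$, the box $B=[0,L]\times[0,w]^{k-1}$ has a smooth embedding in $\mathbb R^k$ that carries every submanifold of reach at least $\tau$ in $B$ to one of reach at least 1, and whose image has diameter at most $CL^{1/k}$. Here $C$ depends only on $k,w,\tau$.*

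*Proof* All constants in this proof may depend on $k,w,\tau$. Put $n=\lceil L^{1/k}\rceil+1\geq 2$. After shrinking by the factor $2w$ and renaming $\tau$, we may assume $B=[0,n^k]\times[0,\frac12]^{k-1}$.

Fix a smooth embedding $E$ of the flat manifold $T=(\mathbb R/\mathbb Z)^{k-1}\times\mathbb R$ in $\mathbb R^k$. One is obtained by using $(\mathbb R/\mathbb Z)\times\mathbb R\cong\mathbb R^2\setminus\{0\}$ a total of $k-1$ times. On the compact part $T_0=(\mathbb R/\mathbb Z)^{k-1}\times[0,2]$, the map $E$ is bi-Lipschitz and has bounded first and second derivatives.

Let $S(x_1,\dots,x_k)=(0,x_1,\dots,x_{k-1})$ and $A=(I-S/n)^{-1}$, so that $\|A\|,\|A^{-1}\|\le2$. Define

$$\Phi(x)=n\,E(Ax/n).$$

For $x\in B$ we have $(Ax)_k=\sum_j n^{j-k}x_j\in[0,n+1]$, so $Ax/n$ represents a point of $T_0$. Hence $\Phi(B)$ has diameter at most $Cn$, and the first two derivatives of $\Phi$ on $B$ are bounded independently of $n$. Since $nA^{-1}z=nz-Sz$, for $x,y\in B$ we also have

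$$|\Phi(y)-\Phi(x)|\ge c\min_{z\in\mathbb Z^{k-1}\times\{0\}}|y-x-(nz-Sz)|.$$

Suppose $z\neq0$, and let $z_j$ be its last nonzero coordinate. Coordinate $j+1$ of $nz-Sz$ is the nonzero integer $-z_j$, while that of $y-x$ is at most $\frac12$ in absolute value. Consequently

$$|\Phi(y)-\Phi(x)|\ge c\min\{|y-x|,\tfrac12\}.\tag{3}$$

In particular, the immersion $\Phi$ embeds $B$.

Let $M\subset B$ have reach at least $\tau$. Take $x,y\in M$ and put $\delta=|\Phi(y)-\Phi(x)|$. If $\delta<c/2$, then (3) gives $|y-x|\le\delta/c$. Taylor's formula and (1) then give

$$\operatorname{dist}\big(\Phi(y)-\Phi(x),\,d\Phi_x(T_xM)\big)\le C|y-x|^2\le C'\delta^2.$$

If $\delta\ge c/2$, the left side is at most $\delta\le2\delta^2/c$. By (1), the reach of $\Phi(M)$ is bounded below by a positive constant. A fixed dilation makes it at least 1. ∎

Regard $\mathbb R^{d+1}$ as a coordinate subspace of $\mathbb R^k$. For $d\ge2$, $L\ge1$ and fixed $w$, Lemmas 2.2 and 2.3 combine to give:

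$(\ast)$ *If $K\subset[0,L]\times[0,w]^d$ is cubical, then $\partial W(K)$ is diffeomorphic to a member of $\mathcal M(CL^{1/k})$.*

*Proof of Proposition 1.1* Apply $(\ast)$ to $K_m\subset\mathbb R^4\subset\mathbb R^{d+1}$, with $L=2r\le C\log m$. By universal coefficients, $H^2(K_m)=\mathbb Z/m$ and $H^j(K_m)=0$ for $j\ge3$. So (2) with $j=0$ shows that the manifold is connected, and (2) with $j=1$ gives the stated group. ∎

### 2.2 Topological Types

Two consequences of (1) for a manifold of reach at least 1 will be useful. First, unit speed geodesics satisfy $|\gamma''|\le1$: apply (1) to $\gamma(0)$ and $\gamma(s)$, let $s\to0$, and recall that $\gamma''$ is normal. Second, distinct components are at least 2 apart, since a shortest segment between them is normal at its ends. In particular, a member of $\mathcal M(D)$ has at most $CD^k$ components.

**Lemma 2.4** *If $M,M'\subset\mathbb R^k$ have the same dimension, reach at least 1, and Hausdorff distance at most $0.01$, then they are diffeomorphic.*

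*Proof* Let $\pi$ be the nearest point projection to $M$. Take $x\in M'$, put $p=\pi(x)$, and let $u\in T_xM'$ and $v\perp T_pM$ be unit vectors. Following the geodesic of $M'$ from $x$ in direction $u$ for time $0.2$, we arrive within $0.02$ of $x+0.2u$. Hence some $q\in M$ satisfies $|q-p-0.2u|\le0.04$. By (1),

$$0.2\,|\langle u,v\rangle|\le|\langle q-p,v\rangle|+0.04\le\tfrac12(0.24)^2+0.04<0.1.$$

Thus $|\langle u,v\rangle|<\frac12$. The kernel of $d\pi_x$ is the normal space of $M$ at $p$, so $\pi|_{M'}$ is a local diffeomorphism.

Suppose that $\pi(y)=p$ for another point $y\in M'$. Then $v=(y-x)/|y-x|$ is normal to $M$ at $p$, so the estimate gives $\operatorname{dist}(v,T_xM')>\frac12$. But (1) for $M'$ bounds this distance by $|y-x|/2\le0.01$. Hence $\pi|_{M'}$ is injective.

Its image is open and closed in $M$, and comes within $0.02$ of every point of $M$. Since components are at least 2 apart, the image is all of $M$. ∎

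*Proof of Propositions 1.2 and 1.3*

*The case $d\ge3$.* Proposition 1.1, for $2\le m\le\exp(cD^k)$, gives connected members of $\mathcal M(D)$ whose first homology groups have different orders. This is the lower bound.

For the upper bound, translate each manifold into $[-D,D]^k$, and cover this cube by at most $CD^k$ cells of diameter at most $0.01$. By Lemma 2.4, manifolds meeting the same cells are diffeomorphic. So there are at most $2^{CD^k}$ types.

*The case $d=2$.* By (2), a ladder with $g$ squares in $\mathbb R^3$ gives a connected surface with $H_1=\mathbb Z^{2g}$. By $(\ast)$, every genus $1\le g\le cD^k$ occurs in $\mathcal M(D)$.

Next, for a nonempty subset $G\subset\{1,\dots,s\}$, line up disjoint ladders, one with $g$ squares for each $g\in G$. They fit in length $2s^2$. Applying (2) to each component of the resulting domain shows that $G$ is the set of genera of the boundary components. With $s=\lfloor cD^{k/2}\rfloor$, we obtain $2^s-1$ homotopy types in $\mathcal M(D)$.

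For the upper bounds, let $M\in\mathcal M(D)$. Its second fundamental form satisfies $|\mathrm{II}(u,u)|\le|u|^2$. On normal vectors of length at most $\frac12$, the normal exponential map is therefore injective with Jacobian at least $\frac14$. Its image lies in a ball of radius $D+1$, so $\operatorname{area}(M)\le CD^k$.

Polarization gives $|\mathrm{II}(u,v)|\le1$ for orthonormal $u,v$, so the Gauss equation bounds the curvature below by $-2$. By Gauss–Bonnet and the bound on the number of components $M_i$,

$$\sum_i\big(3-\chi(M_i)\big)\le N:=\lceil CD^k\rceil.$$

A connected surface is determined by its orientability and the positive integer $3-\chi$. So there are at most $2N$ connected types.

A general $M$ is determined by two multisets of positive integers, one for the orientable components and one for the others, each with sum at most $N$. The usual generating function estimate, with $t=N^{-1/2}$, bounds the number of such multisets by

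$$e^{tN}\prod_{j\ge1}\frac1{1-e^{-tj}}=\exp\Big(tN+\sum_{i\ge1}\frac1{i(e^{ti}-1)}\Big)\le\exp\Big(tN+\frac2t\Big)=e^{3\sqrt N}.$$

This gives at most $\exp(CD^{k/2})$ types.

*The case $d\le1$.* The type is determined by the number of components, which is at most $CD^k$. Every positive number up to $cD^k$ occurs: use points of $4\mathbb Z^k$ when $d=0$, and unit circles centered at such points when $d=1$. These have reach at least 1 by (1). ∎

### 2.3 Samples

*Proof of Proposition 1.5* For (a), choose one point of $M$ in each small cell that it meets. The second assertion follows from Lemma 2.4.

For (b) with $d\le1$, take the last example above with more than $cD^k$ components, decreasing $c$ if necessary. Some component contains no sample point, and we delete it.

For $d\ge2$, let $K$ be the segment $[0,L]$ on the first axis of $\mathbb R^{d+1}$, where $L=\lfloor c'D^k\rfloor$ for a small constant $c'$. For even $j$ with $0\le j<L$, let $K^j$ be the union of $K$ and the boundary of the square $[j,j+1]\times[0,1]$. By (2), the manifolds $\partial W(K)$ and $\partial W(K^j)$ are connected, and only the first has $H_1=0$. By the formula for $f_K$, they agree outside the slab $j-\frac13<x_1<j+\frac43$. These slabs are disjoint, so any set of fewer than $L/2$ points of $\partial W(K)$ lies on some $\partial W(K^j)$. A single embedding from Lemma 2.3 carries all these manifolds into $\mathcal M(D)$. ∎

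## 3 Remarks

(1) The discussion in [11, Sect. 3] associates the rapid growth for $d\ge3$ with non-abelian phenomena. Proposition 1.1 shows that an abelian invariant already grows at the full rate, up to the constant in the exponent. Reporting $H_1$ takes at least $cD^k$ bits in the worst case, even among connected manifolds with first Betti number zero.

(2) The change of behavior at $d=3$ has a simple explanation in this construction. A cubical set in $\mathbb R^3$ has torsion-free homology, by Alexander duality. A fourth coordinate provides the room needed to attach the disks in Lemma 2.1.

(3) The construction in [11] is designed to produce aspherical manifolds. That property is not part of the counting theorem, and we do not obtain it. The results of [11] on detecting dimension and on polyhedra (its Sects. 1.1 and 1.3) concern separate problems and are not treated here.
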